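\documentclass{article}
\usepackage[a4paper, total={5.4in, 8.6in}]{geometry}
\usepackage{amsmath, amssymb, amsthm, mathrsfs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\mub}{\boldsymbol{\mu}}
\newcommand{\nub}{\boldsymbol{\nu}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\reg}{\mathcal{R}}
\newcommand{\Ell}{\mathcal{E}}
\newcommand{\tN}{\tilde{N}}
\newcommand{\tm}{\tilde{m}}

\title{An elementary proof of the practical existence theorem for convolutional autoencoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
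\maketitle

\begin{abstract}
Convolutional autoencoders are widely used to build reduced order models of parametrized Partial Differential Equations (PDEs). The \emph{practical existence theorem} of Franco and Brugiapaglia bounds the error of such a model after training on random snapshots, assuming holomorphic dependence on the parameters. Its proof combines compressed sensing, a convolutional emulation of Fourier series and universal approximation. We give a short proof that needs none of these. The autoencoder performs piecewise interpolation, and training is analyzed through Markov's polynomial inequality and a binomial tail bound. The encoder is linear, and the error bound is uniform in the parameters. We obtain the original estimate with a universal constant whenever the Sobolev index $s$ does not exceed the number of latent variables. For larger $s$ we obtain it with a constant depending on $s$, and we show that the universal constant originally claimed cannot exist in that range.
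\end{abstract}

\section{Introduction}

Optimal control, inverse problems and uncertainty quantification all require the solution of a PDE for many values of a parameter $\mub\in\R^p$. Reduced Order Models (ROMs) make this affordable by replacing the numerical solver with a surrogate fitted to a limited number of solutions. In Deep Learning-based ROMs (DL-ROMs), an autoencoder compresses the discrete solutions to a few latent variables, and a further network predicts those variables from $\mub$ \cite{fresca}.

Approximation theory shows that accurate networks of this kind exist \cite{ffmz}, but does not say whether they can be found from data. \emph{Practical existence theorems}, introduced in \cite{abdm,ad}, address this question by specifying a class of networks, a loss function and a sample size for which every minimizer is accurate; see \cite{tour} for a recent survey. Franco and Brugiapaglia \cite[Theorem 1]{fb} established such a result for DL-ROMs with a convolutional decoder. The present work is devoted to its proof.

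\subsection{Main contributions}

Let $u_{\mub}$ be the solution of the PDE, and let $Pu_{\mub}\in\R^{N_h}$ collect its values on a grid. A DL-ROM consists of an encoder $\Psi'$, a decoder $\Psi$ and a reduced network $\phi$. The last one is fitted to samples of $\mub\mapsto\Psi'(Pu_{\mub})$, and the prediction is $\Psi(\phi(\mub))$.

The argument in \cite{fb}, the only one of which we are aware, imports two substantial theorems: \cite[Theorem 5]{abdm}, which rests on Hilbert-valued compressed sensing and best $n$-term approximation, and \cite[Theorem 1]{ffmz}, which realizes Fourier series with convolutional layers. To join them, it uses estimates for a Hermite periodization, Dugundji's extension theorem, universal approximation, and a conversion of linear networks into ReLU networks. We replace all of this with three observations.
\begin{itemize}
\item[i)] Piecewise sums of \emph{real} exponentials are generated by positive filters, with which the ReLU does not interfere. They are piecewise polynomials after a change of variable, so no periodization is needed.
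\item[ii)] The encoder can be a matrix. The training labels are then exact values of a holomorphic map.
\item[iii)] The complexity bounds of the theorem leave room for a full tensor-product polynomial space, and the sample is dense enough to control that whole space. No sparse recovery is needed.
\end{itemize}

Several ingredients are borrowed. Generating exponentials by repeated upsampling is the idea of \cite[Lemmas 1--2]{ffmz}, where they are complex. Minimum norm interpolation appears in \cite{fb}. Emulating polynomials in frozen hidden layers and training only the last layer is the strategy of \cite{abdm,ad}, and the emulation follows \cite{ops,yarotsky}. The use of Markov's inequality to analyze discrete least squares is taken from Calvi and Levenberg \cite{cl}; for random points, see also \cite{cdl,xn}.

\subsection{Outline}
Section~\ref{sec:prelim} collects the definitions and the classical facts that we use. Theorem~\ref{thm:main} is stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}, and Section~\ref{sec:conclusion} discusses its limitations. Appendix~\ref{app}, which is not needed for the proof, shows why the original statement requires a correction for large $s$.

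\section{Preliminaries and notation}
\label{sec:prelim}

Throughout, $\Omega=(0,1)$, $\Theta=[-1,1]^p$, $\varrho$ is the uniform probability measure on $\Theta$, and $\|u\|_{H^s}^2=\sum_{i=0}^s\|u^{(i)}\|_{L^2}^2$. For a vector-valued map $f$ on $\Theta$ and sample points $\mub_1,\dots,\mub_N$, we write
\[
\|f\|_\infty:=\sup_{\mub\in\Theta}\|f(\mub)\|_2,\qquad
\|f\|_N:=\Big(\frac1N\sum_{i=1}^N\|f(\mub_i)\|_2^2\Big)^{1/2}.
\]
Constants in $C_s$ and $O_s(\cdot)$ depend only on $s$, and likewise for $p$. We use two textbook inequalities. \emph{Markov's inequality} \cite[Chapter 4]{dl} states that $\max_{[-1,1]}|q'|\le n^2\max_{[-1,1]}|q|$ for polynomials $q$ of degree at most $n$. \emph{Chernoff's bound} \cite[Theorem 4.5]{mu} states that $\mathbb{P}(X\le\mathbb{E}X/2)\le e^{-\mathbb{E}X/8}$ for a binomial random variable $X$.

\subsection{Holomorphic regularity assumption}

For $\brho\in(1,\infty)^p$, the Bernstein polyellipse is $\Ell_{\brho}:=\prod_{j=1}^p\{(z+z^{-1})/2:1\le|z|\le\rho_j\}$.

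\begin{definition}{\bf(Hidden anisotropy \cite{fb})}
Let $\gamma,\epsilon>0$. A map $\G:\Theta\to H^s(\Omega)$ belongs to $\mathcal{HA}_{\gamma,\epsilon,s}(\Theta)$ if it extends holomorphically to a neighborhood of some $\Ell_{\brho}$ with
\begin{equation}\label{eq:rho}
p!\prod_{j=1}^p\log\rho_j\ge\gamma^p(p+1)^p(1+\epsilon)^{-1}.
\end{equation}
The largest $H^s$ norm of the extension on $\Ell_{\brho}$ is denoted by $\|\G\|_{L^\infty(\Ell_{\brho},H^s(\Omega))}$.
\end{definition}

Let $T_i$ be the Chebyshev polynomials, and let $\mathbf{c}_{\nub}$ be the coefficient of $\prod_jT_{\nu_j}(\mu_j)$ in the expansion of a continuous vector-valued map $f$ on $\Theta$. These are the cosine coefficients of $f(\cos\theta_1,\dots,\cos\theta_p)$, so $\|\mathbf{c}_{\nub}\|_2\le2^p\|f\|_\infty$. If $f$ is holomorphic near $\Ell_{\brho}$ and bounded by $B$ on it, then Cauchy's estimate for the Laurent coefficients of $f\big(((z_j+z_j^{-1})/2)_j\big)$ gives $\|\mathbf{c}_{\nub}\|_2\le2^pB\prod_j\rho_j^{-\nu_j}$. Hence the truncation $q$ of the series to degree less than $n$ in each variable satisfies Bernstein's estimate
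\begin{equation}\label{eq:bernstein}
\|f-q\|_\infty\le p\,2^p(1-1/\rho_*)^{-p}B\rho_*^{-n},\qquad\rho_*:=\min_j\rho_j.
\end{equation}

\subsection{Background on neural networks}

A \emph{ReLU network} is a composition of affine maps, each but the last followed by $\sigma(t)=\max\{0,t\}$ applied entrywise. Its \emph{depth} is the number of hidden layers, possibly zero, and its \emph{size} is the number of nonzero weights and biases.

A \emph{ReLU Convolutional Neural Network (CNN)} acts on arrays whose rows are called channels; arrays may be reshaped, row by row, between layers. Up to a bias, each output channel of an affine map is a sum of convolutions, or of transposed convolutions, of the input channels. Its weights are the entries of the kernels. Numbering entries from zero, the convolution with kernel $(w_0,w_1)$, stride $t$ and dilation $d$ is
\[
(v_0,\dots,v_{l-1})\mapsto(w_0v_{jt}+w_1v_{jt+d})_{0\le j\le(l-1-d)/t},
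\]
while a kernel of size one simply multiplies by a scalar. Transposed convolutions are the adjoint maps. We only need the one with $t=2$ and $d=1$, namely
\begin{equation}\label{eq:up}
(v_0,v_1,\dots)\mapsto(w_0v_0,\,w_1v_0,\,w_0v_1,\,w_1v_1,\dots).
\end{equation}

Finally, we recall Yarotsky's multiplication \cite[Propositions 2--3]{yarotsky}. Let $\tau(t)=2\sigma(t)-4\sigma(t-1/2)$. On $[0,1]$, the function $Q_K(t)=t-\sum_{i=1}^K4^{-i}\tau^{\circ i}(t)$ is the piecewise linear interpolant of $t^2$ at the multiples of $2^{-K}$. Thus $0\le Q_K\le1$ and $0\le Q_K(t)-t^2\le4^{-K}$. It is computed by $K$ hidden layers of three neurons, two for $\tau$ and one for the partial sum. Therefore
\begin{equation}\label{eq:mult}
(a,b)\mapsto\sigma\big(Q_K((a+b)/2)-Q_K(|a-b|/2)\big)
\end{equation}
is a ReLU network of depth and size $O(K)$ that maps $[0,1]^2$ into $[0,1]$ and approximates $ab$ there within $4^{-K}$.

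\section{Main result}
\label{sec:main}

\begin{theorem}\label{thm:main}
There exist universal constants $c_0,\dots,c_4>0$ with the following property. Let $p,s,m,k\ge1$ be integers, and let $\G:\mub\mapsto u_{\mub}$ belong to $\mathcal{HA}_{\gamma,\epsilon,s}(\Theta)$, with polyellipse $\Ell_{\brho}$. Let $x_1<\dots<x_{N_h}$ be points of $\overline\Omega$ with spacing $h=2^{-k}$, and set $Pu:=[u(x_1),\dots,u(x_{N_h})]$,
\[
\tm:=2m+1,\qquad r:=\min\{s,\tm\}.
\]
For a sample size $N\ge1$ and $0<\varepsilon<1$, let
\begin{align*}
\tN&:=\frac{N}{c_0\log(2N)\big(\log(2N)\min\{\log(2N)+p,\,\log(2N)\log(2p)\}+\log(1/\varepsilon)\big)},\\
\Delta&:=\min\Big\{2^{p/2+1}\tN^{3/2},\;e^2(\tN/2^p)^{1+\frac12\log_2p},\;\frac{\tN^{1/2}(\log\tN+(p+1)\log2)^{p-1}}{2^{p/2-1}(p-1)!}\Big\}.
\end{align*}
If $\tN\ge N_0=N_0(\epsilon,\brho,m,p,s)$, then there are
\begin{itemize}
\item[a)] a class $\F$ of ReLU networks $\R^p\to\R^{\tm}$ with
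\begin{align*}
\mathrm{depth}&\le c_1(1+p\log p)(1+\log\tN)\big((\tN/2^p)^{1/2}+\log\Delta+\gamma\tN^{1/(2p)}\big),\\
\mathrm{size}&\le c_2p\Big(p\tN/2^p+\big((\tN/2^p)^{1/2}+p\Delta\big)\big(\log(\tN\Delta)+\gamma\tN^{1/(2p)}\big)\Big)+\tm\Delta,
\end{align*}
\item[b)] a regularizer $\reg:\F\to[0,\infty)$, equal to a norm of the trainable parameters, and a number $\lambda=\lambda(\tN,p)>0$,
\item[c)] a ReLU CNN $\Psi:\R^{\tm}\to\R^{N_h}$ of depth at most $c_3\log(1/h)$ and size at most $c_3m\log(1/h)$, with at most $8m$ channels per layer and kernels of size at most $2$,
\item[d)] a ReLU network $\Psi':\R^{N_h}\to\R^{\tm}$, in fact a linear map,
\end{itemize}
where $\Psi$ and $\Psi'$ depend only on $s$, $m$ and the grid, such that the following is true. If $\mub_1,\dots,\mub_N$ are drawn independently from $\varrho$, then, with probability at least $1-\varepsilon$, every minimizer $\hat\phi$ of
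\begin{equation}\label{eq:loss}
\min_{\phi\in\F}\;\sqrt{\frac1N\sum_{i=1}^N\|\phi(\mub_i)-\Psi'(Pu_{\mub_i})\|_2^2}+\lambda\reg(\phi)
\end{equation}
satisfies
\begin{multline}\label{eq:main}
\sup_{\mub\in\Theta}\;\max_{1\le j\le N_h}|u_{\mub}(x_j)-\Psi_j(\hat\phi(\mub))|\\
\le c_4\left(\sqrt m\,e^{-\frac1{\sqrt2}\gamma\tN^{1/(2p)}}+\sqrt{\frac{2m^{1-2r}}{2r-1}}\right)\|\G\|_{L^\infty(\Ell_{\brho},H^s(\Omega))}.
\end{multline}
Moreover, $N_0$ is independent of $m$ if $p\ge2$ or $\epsilon<3$.
\end{theorem}

As in \cite{fb}, the class $\F$ is built without knowledge of $\brho$, and $\reg$ is the $\ell^{2,1}$ norm of the output weights.

\subsection{Comparison with the original statement}

The left-hand side of \eqref{eq:main} dominates the root mean square error over $\mub\sim\varrho$ considered in \cite[Theorem 1]{fb}. The right-hand side is printed there with $s$ in place of $r$. For $s\le2m+1$ the two coincide, so Theorem~\ref{thm:main} contains the original statement. This includes the application to parametric diffusion in \cite[Section 3.1]{fb}, where $s=1$.

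For a given $s$, only finitely many $m$ satisfy $2m+1<s$. Hence \eqref{eq:main} also gives the printed estimate for all $m$ and $s$, with a constant depending only on $s$. This dependence cannot be removed, by Proposition~\ref{prop:counter}. It is already present in \cite[Theorem 1]{ffmz}, and was dropped when that result was quoted in \cite[Section 4, Step 2]{fb}.

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

Steps 1 and 2 construct the autoencoder, Steps 3 to 5 treat the reduced network, and Step 6 combines the estimates. Let $L:=\lfloor\tm/r\rfloor\ge1$. Since $\tm<(L+1)r\le2Lr$,
\[
\ell:=\frac4{4L-1}\le\frac4{3L}\le\frac{4r}{3m}.
\]
Since $L\ell>1$, the cells $I_b:=[\xi_b,\xi_b+\ell)$, with $\xi_b:=x_1+b\ell$ and $0\le b<L$, cover the grid. We read the first $rL$ entries of $\z\in\R^{\tm}$, row by row, as an $r\times L$ array $(z_{a,b})$, and define
\[
S_{\z}(x):=\sum_{a=0}^{r-1}z_{a,b}\,e^{-a\delta(x-\xi_b)},\qquad x\in I_b.
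\]
The number $\delta=\delta(s)>0$ will be chosen in Step 2.

\medskip\noindent
\textbf{Step 1.} \textit{There is a CNN $\Psi$ as in (c) with $\Psi_j(\z)=S_{\z}(x_j)$ for all $\z\in\R^{\tm}$ and all $j$. In particular, $\Psi$ is linear and $|\Psi_j(\z)|\le\sqrt s\,\|\z\|_2$.}

\begin{proof}
The first layer has two output channels, with kernels $(\pm1,0)$, stride $1$ and dilation $\tm-rL$; if $\tm=rL$, we use the kernels $\pm1$ instead. It returns the numbers $\sigma(\pm z_{a,b})$, which we reshape into $2r$ channels of length $L$, labeled $(\pm,a)$.

For $i=1,\dots,k+2$, apply \eqref{eq:up} to channel $(\pm,a)$ with kernel $(1,e^{-a\delta\ell2^{-i}})$. All entries stay nonnegative, so the ReLU has no effect. By induction, after $i$ such layers, entry $b2^i+c$ of that channel equals
\[
\sigma(\pm z_{a,b})\,e^{-a\delta c\ell2^{-i}},\qquad0\le c<2^i.
\]
Let $t:=4L-1$, so that $\ell2^{-k-2}=h/t$. Since $\sigma(z)-\sigma(-z)=z$, the signed sum of the final channels lists the values $S_{\z}(x_1+lh/t)$ for $0\le l<4L2^k$. The output layer has kernels $(\pm1,0)$, stride $t$ and dilation $4L2^k-1-t(N_h-1)$, which is positive because $N_h-1\le2^k$. It returns exactly $S_{\z}(x_1),\dots,S_{\z}(x_{N_h})$.

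There are $k+4$ layers, at most $2r\le6m$ channels, and $2+4r(k+2)+2r\le48mk$ nonzero weights.
\end{proof}

\noindent
\textbf{Step 2.} \textit{Let $\kappa:=\sqrt{2m^{1-2r}/(2r-1)}$. There is a linear map $\Psi':\R^{N_h}\to\R^{\tm}$ such that, for all $u\in H^s(\Omega)$,}
\begin{equation}\label{eq:auto}
\max_j|u(x_j)-\Psi_j(\Psi'Pu)|\le5\kappa\|u\|_{H^s},\qquad
\|\Psi'Pu\|_2\le C_s\sqrt m\,\|u\|_{H^s}.
\end{equation}

\begin{proof}
Let $\chi(x):=(1-e^{-\delta x})/\delta$, $Y:=\chi([0,1])$ and $v:=u\circ\chi^{-1}$. Since $v^{(i)}\circ\chi=(e^{\delta x}\frac d{dx})^iu$, we have $\|v\|_{H^s(Y)}\le(1+O_s(\delta))\|u\|_{H^s}$ as $\delta\to0$. Fix $\delta=\delta(s)$ so that this factor is at most $2$.

As $\chi$ is $1$-Lipschitz on $[0,1]$, each set $\chi(I_b\cap[0,1])$ lies in a closed interval $Y_b\subseteq Y$ of length $\ell_b\in(0,\ell]$. Let $q_b$ be the polynomial of degree less than $r$ that interpolates $v$ at the Chebyshev nodes $t_1<\dots<t_r$ of $Y_b$. We claim that
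\begin{equation}\label{eq:interp}
|v(y)-q_b(y)|\le\frac{4^{1-r}\ell^{r-1/2}}{(r-1)!}\|v^{(r)}\|_{L^2(Y)},\qquad y\in Y_b.
\end{equation}
By the Cauchy--Schwarz inequality, $v^{(r-1)}$ oscillates by at most $\ell_b^{1/2}\|v^{(r)}\|_{L^2(Y)}$ on $Y_b$. This settles the case $r=1$. If $r\ge2$ and $y$ is not a node, Newton's remainder formula reads
\[
v(y)-q_b(y)=\frac{v[t_2,\dots,t_r,y]-v[t_1,\dots,t_{r-1},y]}{t_r-t_1}\prod_{i=1}^r(y-t_i).
\]
Both divided differences are values of $v^{(r-1)}/(r-1)!$ on $Y_b$, the product has modulus at most $2(\ell_b/4)^r$, and $t_r-t_1=\ell_b\cos\frac\pi{2r}\ge\ell_b/2$. This proves \eqref{eq:interp}. Using $\ell\le4r/(3m)$, $r!\ge\sqrt{2\pi r}(r/e)^r$ and $\sqrt r(e/3)^r\le3/2$, we bound its right-hand side by
\[
3(e/3)^rm^{1/2-r}\|u\|_{H^s}\le5\kappa\|u\|_{H^s}.
\]

By Newton's form of $q_b$ and the embedding $H^s(Y)\subset C^{s-1}(Y)$, the coefficients of $q_b$ have modulus at most $C_s\|u\|_{H^s}$. Substituting $\chi(x)=(1-e^{-\delta\xi_b}e^{-\delta(x-\xi_b)})/\delta$ gives
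\[
q_b(\chi(x))=\sum_{a=0}^{r-1}z_{a,b}e^{-a\delta(x-\xi_b)},\qquad|z_{a,b}|\le C_s\|u\|_{H^s}.
\]
Let $Zu\in\R^{\tm}$ list these coefficients, padded with zeros. The map $Z$ is linear, and we have proved \eqref{eq:auto} with $Z$ in place of $\Psi'P$.

Finally, let $P^\dagger:\R^{N_h}\to H^s(\Omega)$ be the pseudoinverse of $P$, so that $P^\dagger P$ is the orthogonal projection onto $(\ker P)^\perp$. The function $P^\dagger Pu$ has the same grid values as $u$ and no larger norm. Applying the bounds for $Z$ to it proves \eqref{eq:auto} for $\Psi':=ZP^\dagger$.
\end{proof}

We turn to the reduced network. Take $c_0=3$ and set
\begin{equation}\label{eq:n}
n:=\Big\lfloor\big(2\tN(\log\tN)^{1-1/p}\big)^{1/(2p)}\Big\rfloor,\qquad
\eta:=e^{-n-\gamma\tN^{1/(2p)}},\qquad\lambda:=8^{-pn}.
\end{equation}
From now on, $\tN$ is assumed large in terms of $\epsilon,\brho,p,s$. Note that \eqref{eq:rho} bounds $\gamma$ from above in terms of these. Let $\Lambda:=\{0,\dots,n-1\}^p$ and $y_j:=(1+\mu_j)/2\in[0,1]$. For a matrix $\W$ with columns $\mathbf{w}_{\nub}\in\R^{\tm}$, $\nub\in\Lambda$, write
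\[
q_{\W}(\mub):=\sum_{\nub\in\Lambda}\mathbf{w}_{\nub}\,\y^{\nub},\qquad
\|\W\|_{2,1}:=\sum_{\nub\in\Lambda}\|\mathbf{w}_{\nub}\|_2.
\]
By the three-term recurrence, the moduli of the coefficients of $T_i(2y-1)$ sum to at most $7^i$. Expanding $q_{\W}$ in Chebyshev polynomials therefore gives
\begin{equation}\label{eq:coef}
\|\W\|_{2,1}\le2^p\Big(\sum_{i<n}7^i\Big)^p\|q_{\W}\|_\infty\le7^{pn}\|q_{\W}\|_\infty.
\end{equation}

\noindent
\textbf{Step 3.} \textit{There is a class $\F=\{\phi_{\W}\}$ as in (a), with fixed hidden layers, no output bias and arbitrary output matrix $\W$, such that}
\begin{equation}\label{eq:emul}
\|\phi_{\W}-q_{\W}\|_\infty\le\eta\|q_{\W}\|_\infty\qquad\textit{for all }\W.
\end{equation}

\begin{proof}
The first layer computes $1,y_1,\dots,y_p$. For $i=1,\dots,\lceil\log_2(pn)\rceil$, stage $i$ approximates every monomial of total degree at most $2^i$, by applying \eqref{eq:mult} to two outputs of the preceding stage. The errors satisfy $e_0=0$ and $e_i\le2e_{i-1}+4^{-K}$, so they never exceed $2pn4^{-K}$. Choose the least $K$ for which this is at most $\eta7^{-pn}$. Let $\psi_{\nub}$ be the final approximation of $\y^{\nub}$, and set $\phi_{\W}:=\sum_{\nub\in\Lambda}\mathbf{w}_{\nub}\psi_{\nub}$. Then \eqref{eq:emul} follows from \eqref{eq:coef}.

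We have $K=O_p(n+\gamma\tN^{1/(2p)})$, and there are at most $\sum_i(2^i+1)^p=O_p(n^p)$ multiplications. Thus the hidden layers have depth $O_p(K\log\tN)$ and size $O_p(Kn^p)$, and the output layer has size at most $\tm n^p$. For large $\tN$, the third entry attains the minimum defining $\Delta$.

If $p=1$, then $n\le(2\tN)^{1/2}=\Delta$. The depth is $O((1+\gamma)\tN^{1/2}\log\tN)$ and the hidden size is $O((1+\gamma)\tN)$, with absolute constants, as (a) requires. If $p\ge2$, then $n^p\le(2\tN\log\tN)^{1/2}=o(\Delta)$. The depth is $o(\tN^{1/2})$ and the hidden size is $o(\tN)$, so (a) holds with the same $c_1,c_2$ once $\tN$ is large.
\end{proof}

Since $\eta<1$, inequality \eqref{eq:emul} shows that the linear map $\W\mapsto\phi_{\W}$ is injective. Hence $\reg(\phi_{\W}):=\|\W\|_{2,1}$ is a norm on $\F$. This gives (b), and \eqref{eq:loss} has a minimizer by coercivity.

\medskip\noindent
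\textbf{Step 4.} \textit{With probability at least $1-\varepsilon$,}
\begin{equation}\label{eq:norming}
\|q_{\W}\|_\infty\le\tN\|q_{\W}\|_N\qquad\textit{for all }\W.
\end{equation}

\begin{proof}
Divide $\Theta$ into $M:=(4pn^2)^p$ cubes of side $1/(2pn^2)$. By \eqref{eq:n}, $M=o(\tN\log\tN)$. Together with the definition of $\tN$, this gives, for large $\tN$,
\[
8M\le\tN\log\tN\le N/\log(2N/\varepsilon).
\]
By Chernoff's bound, every cube contains at least $N/(2M)$ sample points, except with probability at most $Me^{-N/(8M)}\le\varepsilon$.

Apply Markov's inequality, one variable at a time, to the inner products of $q_{\W}$ with unit vectors. It shows that two values of $q_{\W}$ in the same cube differ by at most $\frac12\|q_{\W}\|_\infty$. So $\|q_{\W}(\mub)\|_2\ge\frac12\|q_{\W}\|_\infty$ throughout a cube in which the maximum is attained. The points in that cube alone give $\|q_{\W}\|_N^2\ge\|q_{\W}\|_\infty^2/(8M)$, and $8M\le\tN^2$.
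\end{proof}

\noindent
\textbf{Step 5.} \textit{Let $f(\mub):=\Psi'Pu_{\mub}$. If \eqref{eq:norming} holds, every minimizer $\hat\phi$ of \eqref{eq:loss} satisfies}
\begin{equation}\label{eq:near}
\|\hat\phi-f\|_\infty\le9\tN\|\phi-f\|_\infty\qquad\textit{for all }\phi\in\F.
\end{equation}

\begin{proof}
Write $E:=\|\phi-f\|_\infty$ and $\hat\phi-\phi=\phi_{\V}$. By minimality,
\[
\|\hat\phi-f\|_N\le E+\lambda\big(\reg(\phi)-\reg(\hat\phi)\big)\le E+\lambda\|\V\|_{2,1},
\]
so $\|\phi_{\V}\|_N\le2E+\lambda\|\V\|_{2,1}$. Now \eqref{eq:norming}, \eqref{eq:emul} and \eqref{eq:coef} yield
\[
\|q_{\V}\|_\infty\le\tN\big(\|\phi_{\V}\|_N+\eta\|q_{\V}\|_\infty\big)
\le2\tN E+\tN\big((7/8)^{pn}+e^{-n}\big)\|q_{\V}\|_\infty.
\]
For large $\tN$ the last coefficient is at most $1/2$. Hence $\|\phi_{\V}\|_\infty\le2\|q_{\V}\|_\infty\le8\tN E$, and the triangle inequality gives \eqref{eq:near}.
\end{proof}

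\noindent
\textbf{Step 6.} \textit{If \eqref{eq:norming} holds, then so does \eqref{eq:main}, with $c_4=6$.}

\begin{proof}
Let $g:=\|\G\|_{L^\infty(\Ell_{\brho},H^s(\Omega))}$, and let $C$ denote constants depending only on $\brho,p,s$. Since $\Psi'P$ is linear, \eqref{eq:auto} shows that $f$ is holomorphic near $\Ell_{\brho}$ and bounded by $C\sqrt m\,g$ on it. Let $q_{\W}$ be its truncated Chebyshev series. By \eqref{eq:bernstein} and \eqref{eq:emul}, $\|\phi_{\W}-f\|_\infty\le C\sqrt m\,g(\rho_*^{-n}+\eta)$. Steps 1, 2 and 5 then give, for all $\mub$ and $j$,
\begin{align}
|u_{\mub}(x_j)-\Psi_j(\hat\phi(\mub))|
&\le5\kappa g+\sqrt s\,\|\hat\phi-f\|_\infty\notag\\
&\le5\kappa g+C\tN(\rho_*^{-n}+\eta)\sqrt m\,g.\label{eq:final}
\end{align}
As $\tN\to\infty$, the ratio $\gamma\tN^{1/(2p)}/(\sqrt2\,n\log\rho_*)$ tends to $0$ if $p\ge2$. If $p=1$, it tends to $\gamma/(2\log\rho_1)$, which is at most $(1+\epsilon)/4$ by \eqref{eq:rho}. Thus, if $p\ge2$ or $\epsilon<3$, the limit is less than $1$, and
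\[
C\tN(\rho_*^{-n}+\eta)\le e^{-\frac1{\sqrt2}\gamma\tN^{1/(2p)}}\qquad\text{for }\tN\ge N_0(\epsilon,\brho,p,s).
\]
In the remaining case, $\tN(\rho_*^{-n}+e^{-n})$ still tends to zero. The last term of \eqref{eq:final} is then at most $\kappa g$ for $\tN\ge N_0(\epsilon,\brho,m,p,s)$. In both cases \eqref{eq:main} follows.
\end{proof}

\begin{remark}
The formula for $\tN$ in \cite{fb} contains a misplaced parenthesis, which we have closed after $\log(1/\varepsilon)$. Closing it right after the minimum only guarantees $\tN\le N/\log(2N/\varepsilon)$. Under that reading, take $n=\lfloor\tN^{1/(3p)}\rfloor$, so that $8M\le\tN$ in Step 4, and conclude as in the last case of Step 6. This again proves (a)--(d) and \eqref{eq:main}, with $N_0$ depending on $m$, as it does in \cite{fb}.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The practical existence theorem for convolutional autoencoders follows from piecewise interpolation in space and polynomial least squares in the parameters. The proof also shows that regularization is optional, since Step 5 works for every $\lambda\in[0,8^{-pn}]$, and that a single event, \eqref{eq:norming}, serves all solution maps at once.

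As in \cite{fb}, the spatial domain is one-dimensional, only the output layer of the reduced network is trained, and the threshold $N_0$ is not quantified. The threshold produced by our argument grows very quickly with $p$ and as $\rho_*\to1$, because a tensor-product space does not adapt to anisotropy. Compressed sensing may therefore remain preferable at moderate sample sizes, even though the theorem does not require it.

\appendix
\section{Dependence of the constant on the smoothness}
\label{app}

\begin{proposition}\label{prop:counter}
Fix $m\ge1$ and $c_3>0$. Let $p=2m+2$ and $u_{\mub}(x)=\sum_{i=1}^p\mu_ix^{i-1}$, and fix a grid with $N_h\ge p$. There is $c>0$ such that every decoder $\Psi$ obeying the bounds in (c) and every measurable $\phi:\Theta\to\R^{\tm}$ satisfy
\[
\mathbb{E}_{\mub\sim\varrho}\Big[\max_j|u_{\mub}(x_j)-\Psi_j(\phi(\mub))|^2\Big]\ge c.
\]
\end{proposition}

\begin{proof}
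Each neuron of $\Psi$ reads at most $16m$ neurons of the preceding layer. Hence the outputs depend on at most $B$ neurons, where $B$ depends only on $m$, $c_3$ and the grid. Once we prescribe which of these are active, $\Psi$ is affine. Its range thus lies in a union of $2^B$ affine subspaces of dimension at most $\tm=p-1$.

Fix a linear left inverse $R$ of the injective linear map $\mub\mapsto Pu_{\mub}$. The range of $R\circ\Psi$ lies in a union of $2^B$ hyperplanes of $\R^p$. The $t$-neighborhood of a hyperplane has $\varrho$-measure at most $C_pt$. With $t=2^{-B-1}/C_p$, we obtain
\[
\|R(Pu_{\mub}-\Psi(\phi(\mub)))\|_2=\|\mub-R\Psi(\phi(\mub))\|_2\ge t
\]
on a set of measure at least $1/2$, and the claim follows.
\end{proof}

This map $\mub\mapsto u_{\mub}$ is entire. For fixed $\gamma,\epsilon,\brho$ satisfying \eqref{eq:rho}, it belongs to $\mathcal{HA}_{\gamma,\epsilon,s}(\Theta)$ for every $s$, and its norm on $\Ell_{\brho}$ is the same for all $s\ge p$. With $s$ in place of $r$, the right-hand side of \eqref{eq:main} could be made arbitrarily small by choosing first $s$ and then $N$ large. So the constant $c_4$ in \cite[Theorem 1]{fb} cannot be independent of $s$, even if the networks are allowed to depend on $\G$.

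\end{document}
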